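# An Elementary Proof of Uniform Convergence for Data-Driven Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multi-objective solver is often run with several parameter values, chosen on sampled instances, so that its outputs offer different trade-offs. Chen, Yao and Yin (2025) show that if the output is piecewise constant in the parameter with $t$ pieces, then $O(\varepsilon^{-2}(k\log t+\log\delta^{-1}))$ samples suffice to choose $k$ values. Their proof rests on the optimal uniform convergence theorem for pseudo-dimension. We give a direct proof by one induction on the sample size, with Hoeffding's inequality as the only outside result. The proof has explicit constants and needs only the expected number of pieces. It therefore also proves their smoothed theorem, and removes its $k\log m$ term for sets of parameters. We add a short proof of their bounds for smoothed local search.

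## 1. Introduction

Heuristics for problems with competing objectives usually have a parameter that sets the balance between the objectives. A user picks $k$ values of it, runs the heuristic with each, and scores the resulting solutions, for example by their Pareto volume. If the values are tuned on $m$ training instances, the training score should predict the score on new instances.

Chen, Yao and Yin (2025), henceforth CYY, prove such a guarantee when the output has at most $t$ constant pieces as a function of the parameter. Their main theorem (Theorem 3.2) says that, with probability $1-\delta$, every set of $k$ parameters has generalization error

$$O\left(\sqrt{\frac{k\log t+\log(1/\delta)}{m}}\right).\tag{1}$$

Their Theorem 3.3 treats smoothed instances whose expected number of pieces is at most $\tau$. A separate argument gives

$$O\left(\sqrt{\frac{k\log \tau+k\log m+\log(1/\delta)}{m}}\right).\tag{2}$$

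The difficulty in (1) is the absence of $\log m$. Counting behaviors on the sample and taking a union bound does not achieve this. CYY bound a pseudo-dimension and then quote the optimal uniform convergence theorem (Talagrand, 1994; Li et al., 2001), so most of the work lies in the quoted theorem. The simplest proof of such a theorem that we know, by Csikós & Mustafa (2020), still needs a preliminary sampling theorem, a packing lemma and a chaining construction. We show that (1) can be proved without them.

### 1.1. Main results

**One induction for both theorems.** We divide the parameter tuples into $O(\tau)^k$ boxes. Within a box, the choice of parameters is irrelevant for seven eighths of the instances, and Hoeffding's inequality handles those samples. The remaining eighth form a smaller copy of the same problem, which the induction hypothesis handles. This proves (1) and (2) together. Table 1 compares the ingredients.

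**The scope of the bound.** Bound (1) concerns *sets* of parameters. For metrics that depend on their order, the same induction gives $k\log(kt)$ in place of $k\log t$. We show that (1) is false for such metrics.

**Smoothed local search.** One short lemma bounds the expected number of pieces for both local search and simulated annealing. This recovers Theorems 5.2 and 5.3 of CYY.

*Table 1. Ingredients of the proofs, including those inside quoted theorems.*

| Proof | Ingredients | Complexity term |
|---|---|---|
| CYY, Theorem 3.2 | Shattering count, Sauer's lemma, packing bound, chaining, concentration | $k\log t$ |
| CYY, Theorem 3.3 | Symmetrization, bounded differences, Massart's lemma, Jensen's inequality | $k\log\tau+k\log m$ |
| This paper, both | One partition, one induction, Hoeffding's inequality | $k\log(110\tau)$ |

### 1.2. Organization

Section 2 fixes the model. Section 3 states the general bound and derives (1) and (2) from it. Section 4 treats local search, and Section 5 concludes. Appendix A discusses earlier work, Appendix B states Hoeffding's inequality, and Appendix C contains the proofs. The whole proof of the general bound is in Appendix C.1.

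## 2. Notations and Problem Formulation

**Notations.** Logarithms are natural, and $[n]=\{1,\dots,n\}$. As usual in this subject, all functions and suprema under discussion are assumed measurable.

**Problem formulation.** An algorithm takes a parameter $\rho\in\mathcal P\subseteq\mathbb R$ and an instance $I$, and returns an objective vector $\mathcal A(\rho,I)$. For $P=(\rho_1,\dots,\rho_k)\in\mathcal P^k$, the *performance metric* $u(P,I)\in[0,H]$ is any function of $I$ and of the outputs $\mathcal A(\rho_1,I),\dots,\mathcal A(\rho_k,I)$. The bound $H$ is treated as a constant in $O(\cdot)$.

Since $u$ scores a set of parameters, permuting the $\rho_j$ does not change it. When we drop this requirement, we call $u$ an *ordered metric*.

Given independent samples $I_1,\dots,I_m$ from a distribution $\mathcal D$, the *generalization error* is

$$\mathrm{err}=\sup_{P\in\mathcal P^k}\left|\frac1m\sum_{i=1}^m u(P,I_i)-\mathbb E_{I\sim\mathcal D}[u(P,I)]\right|.$$

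## 3. General Framework for Sample Complexity

### 3.1. Uniform convergence

**Definition 3.1** (Pieces). The *pieces* of $I$ are the maximal intervals of $\mathcal P$ on which $\mathcal A(\cdot,I)$ is constant. Their number is $t(I)$. A piece may be a single point.

**Theorem 3.2.** *Suppose $\mathbb E_{I\sim\mathcal D}[t(I)]\le\tau<\infty$. For every $m\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,*

$$\mathrm{err}\le 8H\sqrt{\frac{k\log(110\tau)+\log(1/\delta)}{m}}.$$

*For ordered metrics, the same bound holds with $k\tau$ in place of $\tau$.*

The piecewise structure enters only through the next lemma. Its boxes are built from the distribution, before any sample is drawn, so their number does not depend on $m$.

**Lemma 3.3.** *If $\mathbb E_{I\sim\mathcal D}[t(I)]\le\tau$, then $\mathcal P^k$ can be partitioned into at most $(22\tau)^k$ sets, called boxes, such that every box $Q$ satisfies*

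$$\mathbb P_{I\sim\mathcal D}[\,u(\cdot,I)\text{ is constant on }Q\,]\ge 7/8.$$

Both theorems of CYY follow from Theorem 3.2 by substitution. (In the degenerate cases $t=1$ and $m=1$, the $O(\cdot)$ bounds are read with the usual convention $\delta\le1/2$.)

**The worst-case bound (1).** Take $\tau=t$. For $t\ge2$ we have $\log(110t)\le8\log t$. For $t=1$ the metric does not depend on $P$, and (1) is Hoeffding's inequality.

**The smoothed bound (2).** Here one draws a distribution $\tilde I$ over instances and then draws $I\sim\tilde I$, where $\mathbb E_{I\sim\tilde I}[t(I)]\le\tau$ for every $\tilde I$. Let $\mathcal D$ be the resulting law of $I$, so that $\mathbb E_{\mathcal D}[t]\le\tau$. If $m\ge\max\{k,2\}$, then $\log(110k\tau)\le\log\tau+8\log m$. For smaller $m$, (2) follows from $\mathrm{err}\le H$. Thus (2) holds even for ordered metrics.

The learning guarantee for the Pareto volume and the worst-case applications in CYY use (1) only through its statement, so they carry over unchanged.

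### 3.2. Ordered metrics

The proof in CYY counts ordered tuples and reaches $2^d\le(dt)^k$ for the pseudo-dimension $d$. By itself this gives $d=O(k\log(kt))$, and counting multisets instead gives the stated $O(k\log t)$. The next result shows that the word "set" in their theorem is needed.

**Proposition 3.4.** *For $k=2^\ell$ with $\ell\ge3$, there are an algorithm with three pieces, an ordered metric with $H=1$, and a distribution, such that $\mathrm{err}\ge1/2$ on every sample of size $m=k\ell/8$.*

For these values and fixed $\delta$, expression (1) tends to zero as $\ell\to\infty$.

## 4. Applications to Local Search

In the smoothed model of CYY there are finitely many states $S$, each with two costs $c_1(S),c_2(S)\in[0,1]$. All costs are independent and have density at most $\kappa$. For $\rho\in[0,1]$, the algorithm searches with the weighted cost $c_\rho=(1-\rho)c_1+\rho c_2$ and reports the two costs of its final state.

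**Lemma 4.1.** *Suppose a deterministic algorithm chooses its final state using $\rho$ and the costs only through tests*

$$c_\rho(S')-c_\rho(S)\le\theta,\qquad S\ne S',\quad\theta\in\Theta,$$

*where $\Theta$ is a fixed finite set. If the tests in each run involve at most $q$ states, then $\mathbb E[t]\le1+16\kappa q^2|\Theta|$.*

Local search with $T$ iterations and at most $n$ neighbors per state has $q\le nT+1$ and $\Theta=\{0\}$.

For simulated annealing, CYY draw the algorithm's random choices in advance and include them in the instance. Condition on these choices. Step $i$ has a temperature $\beta_i$ and a uniform number $p_i\in(0,1]$, and its acceptance test is $c_\rho(S')-c_\rho(S)\le-\beta_i\log p_i$. Hence $q\le T+1$ and $|\Theta|\le T$. Theorem 3.2 now gives the following.

**Corollary 4.2.** *For $\kappa$-smoothed local search and simulated annealing, $O\big(\varepsilon^{-2}(k\log(2nT\kappa)+\log\delta^{-1})\big)$ samples ensure $\mathrm{err}\le\varepsilon$ with probability at least $1-\delta$.*

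## 5. Conclusion

The worst-case and smoothed guarantees for piecewise-constant algorithms follow from a single induction. The order structure of the real line is used only in Lemma 3.3. An analogue of that lemma for vector parameters would be a natural step toward smoothed bounds for three or more objectives, which CYY leave open.

## References

Balcan, M.-F. Data-driven algorithm design. arXiv:2011.07177, 2020.

Balcan, M.-F., Sandholm, T., and Vitercik, E. Generalization in portfolio-based algorithm selection. In *AAAI*, 2021.

Beier, R. and Vöcking, B. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35, 2006.

Chen, Z., Yao, H., and Yin, X. Learning configurations for data-driven multi-objective optimization. In *ICML*, PMLR 267:9642–9663, 2025.

Csikós, M. and Mustafa, N. H. Optimal approximations made easy. arXiv:2008.08970, 2020.

Gupta, R. and Roughgarden, T. A PAC approach to application-specific algorithm selection. *SIAM Journal on Computing*, 46, 2017.

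Hanneke, S. Refined error bounds for several learning algorithms. *Journal of Machine Learning Research*, 17, 2016.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

Li, Y., Long, P. M., and Srinivasan, A. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62, 2001.

Nummelin, E. A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 43, 1978.

Ossiander, M. A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability*, 15, 1987.

Sharma, D. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.

Sharma, D. and Suggala, A. S. Offline-to-online hyperparameter transfer for stochastic bandits. arXiv:2501.02926, 2025.

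Spielman, D. A. and Teng, S.-H. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51, 2004.

Talagrand, M. Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 22, 1994.

## A. Related Work

**Data-driven algorithm design.** The learning model is due to Gupta & Roughgarden (2017). The pseudo-dimension argument for one parameter appears in Balcan (2020, Lemma 2.3). For portfolios of size $k$, Balcan et al. (2021) obtain the term $k\log t$ up to logarithmic factors.

For $k=1$, Sharma & Suggala (2025) state a sample bound in terms of the expected number of pieces. The Rademacher estimate they derive for it retains a $\log m$ term, as does the bound of Sharma (2026, Proposition E.15).

**Optimal uniform convergence.** Csikós & Mustafa (2020) prove the theorem of Li et al. (2001) for finite set systems from Chernoff's bound. They first obtain a weaker sampling theorem by induction and deduce a packing lemma from it. They then chain through a hierarchy of packings, and finally compose two samples. Their result covers all finite set systems of bounded VC-dimension, whereas ours uses the piecewise structure.

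Our recursion does the job that chaining does there: unrolled, it visits geometrically smaller parts of the distribution. Because each step poses the same problem again, only one scale has to be analyzed. No hierarchy of nets, sum over scales or variance-sensitive inequality is needed.

**Sources of the ideas.** Cutting the line at quantiles comes from the classical proof of the Glivenko–Cantelli theorem, and our boxes are a form of bracketing. Boxes at all scales could also be fed into the general bracketing theory of Ossiander (1987), at the price of its chaining argument.

The closest precedent we know for the induction is Hanneke (2016). He removes logarithmic factors from error bounds for consistent classifiers by inducting on the sample size and conditioning on a region of disagreement. Extracting a mixture component of fixed weight is the standard splitting device from Markov chain theory (Nummelin, 1978).

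**Smoothed analysis of algorithms.** The bound on near-ties in Lemma 4.1 is in the spirit of the winner gap of Beier & Vöcking (2006). Counting breakpoints on a vanishing grid follows the shadow bound of Spielman & Teng (2004).

## B. Preliminaries

**Fact B.1** (Hoeffding, 1963). *If $X$ is a sum of at most $m$ independent random variables with values in $[0,1]$, then for every $x>0$,*

$$\mathbb P\big[\,|X-\mathbb EX|>\sqrt{mx}\,\big]\le2e^{-2x}.$$

## C. Omitted Proofs

### C.1. Proofs in Section 3.1

*Proof of Lemma 3.3.* Number the pieces of $I$ from left to right, starting at $0$. Let $j(\rho,I)$ be the number of the piece containing $\rho$, and put

$$F(\rho)=\mathbb E_{I\sim\mathcal D}[j(\rho,I)]\in[0,\tau-1].$$

Call the nonempty level sets of $\lfloor8kF\rfloor$ *cells*. There are $r\le8k(\tau-1)+1$ of them.

If $\rho\le\rho'$ lie in one cell, then $j(\rho',I)-j(\rho,I)$ is a nonnegative integer with mean less than $1/(8k)$. So $\mathcal A(\cdot,I)$ is constant on $[\rho,\rho']\cap\mathcal P$, except with probability at most $1/(8k)$. The cell is the union of an increasing sequence of such intervals, so the same bound holds for the whole cell.

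Put two tuples in the same box if their coordinates occupy the same multiset of cells. With probability at least $7/8$, the output is constant on each of the at most $k$ cells of a given box, and then $u(\cdot,I)$ is constant on that box. The number of boxes is

$$\binom{r+k-1}{k}\le\frac{(8k\tau)^k}{k!}\le(8e\tau)^k\le(22\tau)^k.\qquad\square$$

*Proof of Theorem 3.2.* Rescale so that $H=1$, and write

$$Z(P)=\sum_{i=1}^m\big(u(P,I_i)-\mathbb E_{\mathcal D}[u(P,\cdot)]\big).$$

We prove the following by induction on $m\ge0$, for all $\mathcal D$ and $\tau$ with $\mathbb E_{\mathcal D}[t]\le\tau$:

$$\mathbb P\Big[\sup_P|Z(P)|>8\sqrt{mx}\Big]\le e^{-x}\qquad\text{for all }x\ge k\log(110\tau).\tag{3}$$

The theorem is the case $x=k\log(110\tau)+\log(1/\delta)$.

Put $s=\sqrt{mx}$. If $m\le8s$, which includes $m=0$, then (3) holds because $|Z(P)|\le m$. So assume $s<m/8$.

*Splitting the distribution.* Fix a box $Q$ from Lemma 3.3. Let $\mathcal D_0$ be $\mathcal D$ conditioned on $u(\cdot,I)$ being constant on $Q$. That event has probability at least $7/8$, so $7\mathcal D_0\le8\mathcal D$ as measures. Hence $\mathcal D_1=8\mathcal D-7\mathcal D_0$ is a probability distribution, and

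$$\mathcal D=\tfrac78\mathcal D_0+\tfrac18\mathcal D_1,\qquad\mathbb E_{\mathcal D_1}[t]\le8\tau.$$

We may therefore generate the sample by tossing independent coins $\xi_i\in\{0,1\}$ with mean $1/8$ and drawing $I_i\sim\mathcal D_{\xi_i}$. Let $N=\sum_i\xi_i$ and $a_b(P)=\mathbb E_{\mathcal D_b}[u(P,\cdot)]\in[0,1]$. For $b=0,1$, put

$$Z_b(P)=\sum_{i:\,\xi_i=b}\big(u(P,I_i)-a_b(P)\big).$$

Then

$$Z(P)=\Big(N-\frac m8\Big)\big(a_1(P)-a_0(P)\big)+Z_0(P)+Z_1(P).\tag{4}$$

*Bounding the three terms.*

1. By Fact B.1, $|N-m/8|\le s$ except with probability $2e^{-2x}$. Condition on any outcome of the coins satisfying this. The first term of (4) is then at most $s$ in absolute value, and $N<m/4$.

2. By the choice of $\mathcal D_0$, the sum $Z_0(P)$ is the same for all $P\in Q$. One application of Fact B.1 gives $\sup_{P\in Q}|Z_0(P)|\le s$, except with probability $2e^{-2x}$.

3. The sum $Z_1$ involves $N<m$ independent samples from $\mathcal D_1$. Since $2x\ge k\log(110\cdot8\tau)$, the induction hypothesis applies to $(N,\mathcal D_1,8\tau,2x)$. Except with probability $e^{-2x}$, it gives
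$$\sup_P|Z_1(P)|\le8\sqrt{2Nx}\le 8s/\sqrt2\le6s.$$

Adding these bounds yields

$$\mathbb P\Big[\sup_{P\in Q}|Z(P)|>8s\Big]\le5e^{-2x}.$$

This event depends only on $I_1,\dots,I_m$, and not on the coins. A union bound over the boxes gives a failure probability of at most

$$5(22\tau)^ke^{-2x}\le(110\tau)^ke^{-2x}\le e^{-x},$$

which proves (3).

For ordered metrics, replace $t$ by $kt$ in the hypothesis, so that $\mathbb E_{\mathcal D}[kt]\le\tau$. In Lemma 3.3 there are then $r\le8k\,\mathbb E_{\mathcal D}[t]\le8\tau$ cells, and the $r^k\le(22\tau)^k$ products of cells serve as boxes. Since $\mathbb E_{\mathcal D_1}[kt]\le8\tau$, the induction is unchanged. $\square$

### C.2. Proofs in Section 3.2

*Proof of Proposition 3.4.* Let $\mathcal P=\mathbb R$, and let $\mathcal D$ be uniform on the $k\ell/4$ instances $(g,b)\in[k/4]\times[\ell]$. Set $\mathcal A(\rho,(g,b))=(1,1)$ for $\rho\in[g,g+1)$, and $(0,0)$ otherwise. Index the $k$ parameters by $j\in\{0,1\}^\ell$. Let $u(P,(g,b))$ be bit $b$ of the XOR of the indices $j$ whose output is $(1,1)$. An empty XOR is zero.

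We claim that every $0/1$ function on the instances equals $u(P,\cdot)$ for some $P$. Such a function prescribes a word $w_g\in\{0,1\}^\ell$ for each $g$. Treat the values of $g$ in turn, skipping those with $w_g=0$. For $w_g\ne0$, the $k/2$ pairs $\{j,j\oplus w_g\}$ partition the indices. Fewer than $k/2$ indices have been used so far, so some pair is unused. Set both of its parameters to $g$. At the end, set all unused parameters to $0$. This proves the claim.

Now choose $P$ so that $u(P,\cdot)$ is the indicator of the sampled instances. Its sample mean is $1$, while its expectation is at most $m/(k\ell/4)=1/2$. $\square$

### C.3. Proofs in Section 4

*Proof of Lemma 4.1.* Fix $\rho$ and $h>0$ with $[\rho,\rho+h]\subseteq[0,1]$. The values $c_\rho(S)$ are independent. Each has density at most $2\kappa$, because one of the weights $\rho$ and $1-\rho$ is at least $1/2$.

Reveal each value when the run at $\rho$ first needs it. The values already revealed determine the next state, so each new value has conditional density at most $2\kappa$. Say that a *near-tie* occurs if a new value falls within $2h$ of $v\pm\theta$, for some earlier value $v$ and some $\theta\in\Theta$. This has probability at most

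$$\binom q2\cdot2|\Theta|\cdot4h\cdot2\kappa\le Kh,\qquad K=8\kappa q^2|\Theta|.$$

Each $c_\rho(S)$ is $1$-Lipschitz in $\rho$. Without a near-tie, every test in the run therefore has the same answer throughout $[\rho,\rho+h]$, and the output is constant there.

Let $B_M$ count the intervals $[i/M,(i+1)/M]$, $0\le i<M$, on which the output is not constant. Taking $h=1/M$ gives $\mathbb E[B_M]\le K$.

Let $B$ count the *breakpoints*, meaning the points with no neighborhood in $[0,1]$ on which the output is constant. It is finite, since there are finitely many possible tests and each is affine in $\rho$. Each breakpoint lies in an interval counted by $B_M$, and for large $M$ no interval contains two. Hence $B\le\liminf_M B_M$, and Fatou's lemma gives $\mathbb E[B]\le K$. Finally, $t\le2B+1$. $\square$
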